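# Paired Gains: A Short Proof of the Intrinsic Dimension Guarantee for GeoES

Claude

*Autonomous unpublished manuscript*

## Abstract

GeoES is a $(1+1)$-evolution strategy on a compact manifold. Wu, Zhang, and Xu proved that it satisfies a stationarity bound in the intrinsic dimension for every bounded deterministic step-size schedule. Their proof restricts the Gaussian proposal to the halfspace of descent directions and evaluates two moments there. We prove the same theorem, with the same constants, without this restriction. The gains of two opposite steps and one quadratic remainder add up to an even function of the step. This function dominates the directional derivative, so it also dominates its absolute value. Taking expectations and summing gives the theorem. The argument also covers step sizes chosen from the past and a sufficient decrease test.

## 1 Introduction

The $(1+1)$-evolution strategy tries one random step and moves only if the objective does not increase. GeoES [Wu et al., 2026] applies this rule on a manifold $\mathcal M$ of dimension $d$, using Gaussian tangent steps and a retraction. Its main guarantee bounds a weighted average of the expected gradient norms. With a tuned constant step and the other constants fixed, this gives an $\mathcal O(d\varepsilon^{-2})$ evaluation bound. We ask how little is needed to prove this guarantee.

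The delicate point is the constant in the quadratic error. To obtain it, the analysis must charge the smoothness remainder to only half of the proposals. The existing proof does this by inserting the indicator of a halfspace determined by the unknown gradient. It then integrates both the linear term and the remainder against that indicator.

We instead add the gains that the algorithm would obtain from a step and from its opposite. Gains are nonnegative, so a lower bound for either one is a lower bound for their sum. One remainder therefore pays for the pair. Both gains have the same mean, which is the expected progress of the algorithm. The opposite step appears only in the analysis and is never evaluated.

This paper makes two contributions:

- We prove Theorem 1 of Wu et al. [2026] at full strength from one deterministic inequality, which has a one-line proof. The argument never examines the sign of a directional derivative and computes no halfspace integral. Sections 3 to 5.2 contain all of it, and no cited result is used.
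- We show that the two properties of the gain used in this proof also give their adaptive and sufficient decrease bounds, and shorten the proof of their concentration bound.

## 2 Related Work

**Random search with one trial.** Theorem 1 and Corollary 1 below are due to Wu et al. [2026], and our contribution is the proof. Robert and Bianchin [2026, Theorem 3.1] obtain a Euclidean version without truncation, with the same constants, as a special case of a result for time-varying objectives. Both proofs use the descent halfspace. They are the simplest proofs with these constants that we know, and Section 5.3 compares them with ours. El Bakkali El Kadi et al. [2026, Lemma 3.1] and He [2026, Lemma 1] give Euclidean one-step bounds in studies of noisy comparisons and of the $1/5$ success rule. Their quadratic error term is twice the one needed here.

**Opposite directions.** Pairing a direction with its negative is an established idea, familiar from antithetic sampling [Hammersley and Morton, 1956]. The closest argument is that of Bergou et al. [2020, Lemma 3.5]. Their stochastic three points method evaluates two opposite trials, and taking the better one produces the absolute directional derivative. Our Lemma 1 adapts this observation by replacing the better trial with the sum of two nonnegative gains. Linearity of expectation then turns it into a statement about a single trial. Auger et al. [2011] show that the mirrored $(1+2)$-ES and the $(1+1)$-ES converge at the same rate on spherical functions. Wu et al. [2026] also use opposite directions to explain progress in the linear model, although their proof goes through the halfspace.

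**Riemannian optimization.** We use the standard notions of tangent space, gradient, and retraction [Absil et al., 2008]. The quadratic bound on pullbacks follows Boumal et al. [2019].

## 3 Preliminaries

The setting is that of Wu et al. [2026]. Let $\mathcal M\subset\mathbb R^n$ be a compact smooth submanifold of dimension $d\ge1$. It has no boundary and carries the induced metric. Write $P_x$ for the orthogonal projector onto $T_x\mathcal M$.

A retraction is a smooth map $(x,\xi)\mapsto\mathrm{Retr}_x(\xi)\in\mathcal M$, defined near the zero section of $T\mathcal M$, with $\mathrm{Retr}_x(0)=x$ and $\mathrm D\,\mathrm{Retr}_x(0)=\mathrm{id}$.

**Assumption 1** (Pullback smoothness)**.** *The objective $f:\mathcal M\to\mathbb R$ is $\mathcal C^1$. There are $R,L_g>0$ such that, for all $x\in\mathcal M$ and $\xi\in T_x\mathcal M$ with $\|\xi\|\le R$, the retraction is defined and*

$$
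\bigl|f(\mathrm{Retr}_x(\xi))-f(x)-\langle\operatorname{grad}f(x),\xi\rangle\bigr|\le\frac{L_g}{2}\|\xi\|^2. \tag{1}
$$

Outside Appendix C, we need only the upper bound on $f(\mathrm{Retr}_x(\xi))$. For the starting point $x_0$, set $\Delta_0=f(x_0)-\min_{\mathcal M}f$.

The theorem is stated in terms of the truncation factor

$$
\alpha_d(r)=\mathbb E\bigl[|\langle e,U\rangle|\,\mathbf 1\{\|U\|\le r\}\bigr]>0,\qquad U\sim\mathcal N(0,\mathrm I_d),\quad r>0.
$$

Here $e$ is any unit vector, since the law of $U$ is rotation invariant. For $v\sim\mathcal N(0,\mathrm I_n)$, $u=P_xv$, and any $g\in T_x\mathcal M$, we have

$$
-u\overset{\text{law}}{=}u,\qquad \mathbb E\|u\|^2=d,\qquad \mathbb E\bigl[|\langle g,u\rangle|\,\mathbf 1\{\|u\|\le r\}\bigr]=\alpha_d(r)\|g\|. \tag{2}
$$

Indeed, if the columns of $Q$ form an orthonormal basis of $T_x\mathcal M$, then $u$ has coordinates $Q^\top v\sim\mathcal N(0,\mathrm I_d)$. The last identity is the definition of $\alpha_d(r)$ multiplied by $\|g\|$.

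## 4 GeoES and Its Gain Function

Given a point $x$ and a tangent step $\xi$, GeoES moves to

$$
S_x(\xi)=\begin{cases}\mathrm{Retr}_x(\xi)&\text{if }\|\xi\|\le R\text{ and }f(\mathrm{Retr}_x(\xi))\le f(x),\\ x&\text{otherwise.}\end{cases}
$$

**Algorithm 1** GeoES [Wu et al., 2026]

> **Input:** $x_0\in\mathcal M$, step sizes $\sigma_k>0$, and a horizon $K$
>
> **for** $k=0,\dots,K-1$: draw a fresh $v_k\sim\mathcal N(0,\mathrm I_n)$, and set $u_k=P_{x_k}v_k$ and $x_{k+1}=S_{x_k}(\sigma_ku_k)$
>
> **Output:** $x_K$

Define the *gain* of a step by $\Gamma_x(\xi)=f(x)-f(S_x(\xi))$. It is a bounded Borel function on $T\mathcal M$, and $\Gamma_{x_k}(\sigma_ku_k)=f(x_k)-f(x_{k+1})$. The selected point is no worse than the parent and no worse than an evaluated trial. Thus

$$
\Gamma_x(\xi)\ge0\quad\text{for all }\xi,\qquad\quad \Gamma_x(\xi)\ge f(x)-f(\mathrm{Retr}_x(\xi))\quad\text{for }\|\xi\|\le R. \tag{3}
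$$

The proof uses nothing else about selection.

## 5 Theoretical Analysis

Write $g_k=\operatorname{grad}f(x_k)$. Let $\mathcal F_k$ be the history before $v_k$ is drawn, and let $\mathbb E_k$ denote expectation given $\mathcal F_k$.

### 5.1 Progress from two opposite steps

**Lemma 1** (Paired gains)**.** *Under Assumption 1, for all $x\in\mathcal M$ and $\xi\in T_x\mathcal M$ with $\|\xi\|\le R$,*

$$
|\langle\operatorname{grad}f(x),\xi\rangle|\le\Gamma_x(\xi)+\Gamma_x(-\xi)+\frac{L_g}{2}\|\xi\|^2. \tag{4}
$$

*Proof.* By Eqs. (1) and (3),

$$
-\langle\operatorname{grad}f(x),\xi\rangle\le f(x)-f(\mathrm{Retr}_x(\xi))+\frac{L_g}{2}\|\xi\|^2\le\Gamma_x(\xi)+\Gamma_x(-\xi)+\frac{L_g}{2}\|\xi\|^2.
$$

Replacing $\xi$ by $-\xi$ negates the first expression and preserves the last. □

### 5.2 Stationarity for general schedules

**Theorem 1** (General step-size bound; Wu et al., 2026, Theorem 1)**.** *Let Assumption 1 hold. Run Algorithm 1 with deterministic steps $0<\sigma_k\le\bar\sigma<\infty$, and put $\alpha_0=\alpha_d(R/\bar\sigma)$. For every $K\ge1$,*

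$$
\frac{\sum_{k=0}^{K-1}\sigma_k\mathbb E\|g_k\|}{\sum_{k=0}^{K-1}\sigma_k}\le\frac{2\Delta_0+(L_gd/2)\sum_{k=0}^{K-1}\sigma_k^2}{\alpha_0\sum_{k=0}^{K-1}\sigma_k}. \tag{5}
$$

*Proof.* Lemma 1 applies to $\xi=\sigma_ku_k$ when $\|u_k\|\le R/\bar\sigma$, and the right side of Eq. (4) is nonnegative for every $\xi$. Hence

$$
\sigma_k|\langle g_k,u_k\rangle|\,\mathbf 1\{\|u_k\|\le R/\bar\sigma\}\le\Gamma_{x_k}(\sigma_ku_k)+\Gamma_{x_k}(-\sigma_ku_k)+\frac{L_g}{2}\sigma_k^2\|u_k\|^2.
$$

Apply $\mathbb E_k$. By Eq. (2), the two gains have the same mean, and

$$
\alpha_0\sigma_k\|g_k\|\le2\,\mathbb E_k[f(x_k)-f(x_{k+1})]+\frac{L_gd}{2}\sigma_k^2. \tag{6}
$$

Take total expectations and sum over $k<K$. The objective differences add up to $f(x_0)-\mathbb Ef(x_K)\le\Delta_0$. Dividing by $\alpha_0\sum_{k<K}\sigma_k$ gives Eq. (5). □

The two rates stated by Wu et al. [2026] follow by substitution, as shown in Appendix A.

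**Corollary 1** (Decaying and constant steps)**.** *In the setting of Theorem 1, let $A_K=\frac1K\sum_{k<K}\mathbb E\|g_k\|$.*

*(a) If $\sigma_k=\sigma_0/\sqrt{k+1}$ and $\bar\sigma=\sigma_0$, then*

$$
A_K\le\frac{1}{\alpha_0\sqrt K}\left(\frac{2\Delta_0}{\sigma_0}+\frac{L_gd\sigma_0}{2}(1+\log K)\right).
$$

*(b) If $\Delta_0,\varepsilon>0$ and*

$$
K\ge\max\left\{\frac{4\Delta_0}{L_gd\bar\sigma^2},\ \frac{4L_gd\Delta_0}{\alpha_0^2\varepsilon^2}\right\},
$$

*then the constant step $\sigma=2\sqrt{\Delta_0/(L_gdK)}$ gives $A_K\le\varepsilon$ with at most $K+1$ evaluations.*

### 5.3 Comparison with the halfspace proof

Both routes start from Eqs. (1) and (2) and end with a telescoping sum. Between these points, Wu et al. [2026, Appendix B] take five steps:

1. They bound the selected increment by the trial increment times $\mathbf 1\{\langle g_k,u_k\rangle<0\}$.
2. They evaluate the linear moment over the resulting half ball by reflection.
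3. They evaluate the quadratic moment over the half ball by a second reflection. This identity uses that the dividing hyperplane has probability zero.
4. They treat $g_k=0$ separately, since that identity then fails.
5. They replace $\alpha_d(R/\sigma_k)$ by $\alpha_0$ using monotonicity.

Steps 4 and 5 are minor. Steps 1 to 3 are the substance of that proof, and Robert and Bianchin [2026] likewise insert the indicator and then apply a separate lemma to take the expectation. Step 3 cannot be skipped by dropping the indicator from the remainder, because that replaces $L_gd/2$ by $L_gd$ in Eq. (5).

Our proof has none of these five steps. It adds one nonnegative term, observes that the result is even, and uses that $u_k$ and $-u_k$ have the same law. No event depends on the gradient, and the only moments needed are those in Eq. (2). The constants of the theorem can be read from Eq. (4). The absolute value gives $\alpha_0$, the two gains give $2\Delta_0$, and the single remainder gives $L_gd/2$.

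## 6 Conclusion and Limitations

The stationarity bound for GeoES is the average of one pointwise inequality: the slope along a step is at most the gains in the two opposite directions plus one quadratic remainder. Working with this sum removes the halfspace calculation and keeps every constant.

**Limitations.** The original proof is already elementary, so the simplification removes steps from a short argument. We do not improve the rate in Theorem 1. The proof needs symmetric proposals and nonnegative gains, and therefore does not cover noisy comparisons.

---

The appendices give consequences and extensions. The proof of Theorem 1 does not depend on them.

## A Proof of Corollary 1

For (a), multiply Eq. (5) by $\sum_{k<K}\sigma_k$. Use $\sigma_k\ge\sigma_0/\sqrt K$ on the left and $\sum_{k<K}\sigma_k^2\le\sigma_0^2(1+\log K)$ on the right.

For (b), the first lower bound on $K$ ensures $\sigma\le\bar\sigma$. Eq. (5) then reads

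$$
A_K\le\frac{2\Delta_0}{\alpha_0K\sigma}+\frac{L_gd\sigma}{2\alpha_0}=\frac{2}{\alpha_0}\sqrt{\frac{L_gd\Delta_0}{K}},
$$

which is at most $\varepsilon$ by the second lower bound. With the current value stored, the run evaluates $f(x_0)$ and at most one trial per iteration. □

## B Adaptive Step Sizes, Radii, and Acceptance

**Proposition 1** (General one-step bound)**.** *Let Assumption 1 hold, let $c\ge0$, and let $\sigma_k>0$ and $R_k\in(0,R]$ be $\mathcal F_k$-measurable. Suppose that the step $\xi=\sigma_ku_k$ is accepted exactly when $\|\xi\|\le R_k$ and $f(\mathrm{Retr}_{x_k}(\xi))\le f(x_k)-c\|\xi\|^2$. Then, for every $\mathcal F_k$-measurable $\rho\in(0,R_k/\sigma_k]$,*

$$
\alpha_d(\rho)\sigma_k\|g_k\|\le2\,\mathbb E_k[f(x_k)-f(x_{k+1})]+\frac{(L_g+2c)d}{2}\sigma_k^2.
$$

*Proof.* Condition on $\mathcal F_k$. The gain of this rule is nonnegative. For $\|\xi\|\le R_k$, it is also at least $f(x_k)-f(\mathrm{Retr}_{x_k}(\xi))-c\|\xi\|^2$, because this quantity is negative whenever the trial is rejected. The proof of Lemma 1 therefore gives Eq. (4) for $\|\xi\|\le R_k$, with $L_g+2c$ in place of $L_g$. Repeat the derivation of Eq. (6) with the indicator $\mathbf 1\{\|u_k\|\le\rho\}$. □

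Taking $R_k=R$ and $\rho=R/\sigma_k$ recovers the descent bounds in Lemma 1 and Proposition 1 of Wu et al. [2026]. Taking $c=0$ and a constant $\rho$, then summing expectations, gives their Eq. (21).

## C Concentration from Nonnegative Gains

Wu et al. [2026, Theorem 2] derive a high-probability bound from Freedman's inequality. We keep their second moment estimate. In place of Freedman's inequality, we use the elementary lower tail argument for nonnegative variables [Maurer, 2003], which we write out.

**Proposition 2** (Concentration)**.** *In the setting of Theorem 1, let $G=\max_{\mathcal M}\|\operatorname{grad}f\|$ and*

$$
w_k=2G^2\sigma_k^2+\frac{L_g^2}{2}d(d+2)\sigma_k^4,\qquad V=\sum_{k<K}w_k.
$$

*For each $K\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\alpha_0\sum_{k<K}\sigma_k\|g_k\|\le2\Delta_0+\frac{L_gd}{2}\sum_{k<K}\sigma_k^2+2\sqrt{2V\log(1/\delta)}.
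$$

*Proof.* Put $Z_k=f(x_k)-f(x_{k+1})$. The two-sided bound in Eq. (1) gives

$$
0\le Z_k\le\sigma_k|\langle g_k,u_k\rangle|+\frac{L_g}{2}\sigma_k^2\|u_k\|^2.
$$

Since $\mathbb E_k\langle g_k,u_k\rangle^2=\|g_k\|^2$ and $\mathbb E_k\|u_k\|^4=d(d+2)$, the inequality $(a+b)^2\le2a^2+2b^2$ yields $\mathbb E_kZ_k^2\le w_k$.

Now use $e^{-t}\le1-t+t^2/2$ for $t\ge0$, followed by $1+s\le e^s$. For $\lambda>0$,

$$
\mathbb E_k e^{\lambda(\mathbb E_kZ_k-Z_k)}\le e^{\lambda^2w_k/2},\qquad\text{and hence}\qquad\mathbb E\,e^{\lambda\sum_{k<K}(\mathbb E_kZ_k-Z_k)}\le e^{\lambda^2V/2}.
$$

Apply Markov's inequality with $\lambda=\sqrt{2\log(1/\delta)/V}$, and recall that $\sum_{k<K}Z_k\le\Delta_0$. With probability at least $1-\delta$,

$$
\sum_{k<K}\mathbb E_kZ_k\le\Delta_0+\sqrt{2V\log(1/\delta)}.
$$

Summing Eq. (6) completes the proof. □

For $\sigma_k=\sigma_0/\sqrt{k+1}$, the inequalities $\|g_k\|^2\le G\|g_k\|$ and $\sum_k\sigma_k^4\le\pi^2\sigma_0^4/6$, together with the step-size bounds in Appendix A, turn Proposition 2 into Eq. (27) of Wu et al. [2026] without its last term, $\frac{2\Delta_0}{3}\log(1/\delta)$.
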